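# When Implicit Exploration Is Enough: A Characterization for Linear Bandits Driven by a Linear Gaussian Dynamical System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman filter Observability Dependent Exploration (KODE) always plays the action with the highest predicted reward. Its predictions contain a random term that can act as exploration. We determine when this term is enough to learn the state, for a rapidly sampled linear Gaussian dynamical system and a rich set of unit-norm actions. KODE has sublinear regret from every prior if and only if the system has no *blind spot*, a subspace that moves with the dynamics and stays uncorrelated with its orthogonal complement. Almost every system has no blind spot, and observability of the actions is neither necessary nor sufficient. Learning is nevertheless very slow: for every system, the worst-case regret over $N$ rounds is at least of order $N/(\log\log N)^{3/2}$. Finally, for any invertible state matrix and almost every prior, we show that KODE's regret in a typical round is at most a constant multiple of the noise level.

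## I. Introduction

Exploration-free methods are attractive when there are too many actions to try. Gornet, Mo, and Sinopoli [1] proposed such a method, KODE, for a linear bandit whose parameter is the state of a known Linear Gaussian Dynamical System (LGDS). They identified an *implicit exploration term* in the Kalman prediction, showed that it vanishes when the state splits into decoupled and uncorrelated parts, and related its size to empirical performance. Their regret bound is linear in the horizon. It does not say whether a nonzero implicit exploration term makes KODE learn.

There is reason for doubt, since greedy rules with a static parameter can stop gathering information while their estimate is still wrong [9], [10]. We study the regime closest to that case. The state moves a distance of order one over $N$ rounds, and the measurement noise stays fixed. As in the motivation of [1], there are many more actions than rounds.

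The main contribution is a necessary and sufficient condition (Theorem 1). A moving version of the decoupling found in [1] is the *only* obstruction to sublinear regret. The proof shows that KODE amplifies any correlation between what it measures and what it does not know. If the dynamics create such a correlation, even at rate $1/N$ per round, the uncertainty cannot persist. We also prove that no polynomial rate is possible (Theorem 2), give an algebraic test that almost every system passes (Theorem 3), and bound the typical regret without assuming slow variation (Theorem 4).

Section II formulates the problem. Section III contains the theorems and their proofs. Section IV gives examples, and Section V concludes.

### A. Related Work

The closest work is [1] and its sequel [2]. The sequel adds explicit exploration bonuses and gives linear regret lower bounds for a fixed system. We ask when the slope of KODE's regret vanishes as the sampling rate grows.

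Positive results for greedy linear bandit algorithms usually rely on fresh random contexts [3], [4], [5]. Here the action set is the same in every round. Slivkins, Xu, and Zuo [6] characterize sublinear versus linear regret of the greedy algorithm for static, finite reward structures. On curved action sets with a static parameter, any positive exploration bonus gives sublinear regret [7], although the bound diverges as the bonus tends to zero. See also [8].

Keskin and Zeevi [10] show that a drifting scalar parameter can rescue certainty-equivalent control from incomplete learning. Maynard-Zhang et al. [11] use a multiplicative recursion to analyze certainty equivalence in a scalar system with action-dependent observations. Neither treats a vector state, where the unexplored directions themselves move.

Our amplification mechanism is that of Kesten's random difference equations [12], and it resembles bursting in adaptive control [13]. The volume argument in Theorem 4 is in the spirit of Ruelle's entropy production inequality [14].

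**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P^\dagger$ for the pseudoinverse. The variable $\omega$ is standard normal. Positive constants $c,C$ may change between lines and never depend on $N$. The symbols $O_P$ and $o_P$ denote orders in probability as $N\to\infty$.

## II. Problem Formulation

Let $d\ge2$, $A\in\mathbb R^{d\times d}$, and $W\succeq0$. With $B$ a standard Brownian motion, consider

$$dz(\tau)=Az(\tau)\,d\tau+W^{1/2}dB(\tau),\qquad z(0)\sim\mathcal N(\hat z_0,P_0).$$

The learner acts $N$ times per unit of time. With $\varepsilon=1/N$ and $z_t=z(t\varepsilon)$, this gives the LGDS of [1]:

$$z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t=\langle a_t,z_t\rangle+\eta_t. \tag{1}$$

The noises $\xi_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,\sigma^2)$ are independent, $\sigma>0$ is fixed, and

$$\Gamma=e^{\varepsilon A},\qquad Q=\int_0^\varepsilon e^{sA}We^{sA^\top}ds=\varepsilon W+O(\varepsilon^2).$$

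**Assumption 1.** The action set $\mathcal A_N\subseteq\mathbb S^{d-1}$ is compact, and every unit vector is within distance $\delta_N=o(1/N)$ of an action.

This covers the whole sphere, as well as finite sets of $k\gg N^{d-1}$ evenly spread actions.

**Assumption 2.** The pair $(A,W^{1/2})$ is controllable.

Let $\mathcal F_{t-1}$ be the history before round $t$. Given $\mathcal F_{t-1}$, the state $z_t$ has law $\mathcal N(\hat z_t,P_t)$, where

$$\begin{aligned}
g_t&=P_ta_t, & S_t&=\sigma^2+\langle a_t,g_t\rangle,\\
\hat z_t^+&=\hat z_t+g_t\omega_t/\sqrt{S_t}, & P_t^+&=P_t-g_tg_t^\top/S_t,\\
\hat z_{t+1}&=\Gamma\hat z_t^+, & P_{t+1}&=\Gamma P_t^+\Gamma^\top+Q.
\end{aligned}\tag{2}$$

The innovation $\omega_t=(X_t-\langle a_t,\hat z_t\rangle)/\sqrt{S_t}$ is standard normal and independent of $\mathcal F_{t-1}$.

KODE plays $a_t\in\arg\max_{a\in\mathcal A_N}\langle a,\hat z_t\rangle$, with ties broken by a measurable function of $\hat z_t$. Its implicit exploration term for an action $a$ is $\langle a,\Gamma g_t\rangle\omega_t/\sqrt{S_t}$. Its regret against the oracle that knows $z_t$ is

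$$R_n=\sum_{t=0}^{n-1}\mathbb E\Big[\max_{a\in\mathcal A_N}\langle a,z_t\rangle-\langle a_t,z_t\rangle\Big].$$

**Problem 1.** For which $(A,W)$ does KODE achieve $R_N=o(N)$ from every prior?

The *open-loop covariance* $\Sigma(\tau)$ solves $\dot\Sigma=A\Sigma+\Sigma A^\top+W$. If $\Sigma(0)=P_0$, then $P_t\preceq\Sigma(t\varepsilon)$. We also define

$$r_t=|\hat z_t|,\qquad G_t=P_t\hat z_t,\qquad \bar P_N=\varepsilon\sum_{t<N}\operatorname{tr}P_t.$$

**Lemma 1.** Under Assumption 1, the following hold for $t\le 2N$, uniformly over bounded sets of priors.

- (a) $\|P_t\|\le C$, $\ \sum_{t<2N}|g_t|^2\le C$, and $\|P_{t+1}-P_t\|\le C(\varepsilon+|g_t|^2)$.
- (b) $\mathbb E\max_{t\le2N}r_t^2\le C$.
- (c) $|G_t-r_tg_t|\le Cr_t\delta_N$.
- (d) $R_N/N\le2(\mathbb E\bar P_N)^{1/2}$.

Moreover,

$$\begin{aligned}
G_{t+1}={}&G_t+\frac{P_tg_t\,\omega_t}{\sqrt{S_t}}-g_t\Big(\frac{\langle a_t,G_t\rangle}{S_t}+\frac{|g_t|^2\omega_t}{S_t^{3/2}}\Big)\\
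&+\varepsilon\big(W+P_t^+(A+A^\top)+AP_t^+\big)\hat z_t^++O(\varepsilon^2|\hat z_t^+|).
\end{aligned}\tag{3}$$

*Proof.* The open-loop covariance bounds $P_t$, and hence $S_t$. By (2),

$$P_{t+1}-P_t=-g_tg_t^\top/S_t+\varepsilon(AP_t+P_tA^\top+W)+O(\varepsilon^2+\varepsilon|g_t|^2). \tag{4}$$

Summing traces gives (a). Part (b) is Doob's inequality for the martingale $\Gamma^{-t}\hat z_t$. KODE picks an action nearest to the direction of $\hat z_t$, so $|r_ta_t-\hat z_t|\le r_t\delta_N$, which gives (c). For (d), every action $a$ satisfies $\langle a-a_t,z_t\rangle\le\langle a-a_t,z_t-\hat z_t\rangle\le2|z_t-\hat z_t|$. Equation (3) is the expansion of $(\Gamma P_t^+\Gamma^\top+Q)\Gamma\hat z_t^+$. ∎

## III. When an Exploration-Free Method Learns

**Definition 1.** A *blind spot* of $(A,W)$ is a subspace $V$ with $\{0\}\ne V\ne\mathbb R^d$, together with a matrix $\Sigma(0)\succeq0$, such that

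$$\Sigma(\tau)\,e^{\tau A}V\subseteq e^{\tau A}V\qquad\text{for all }\tau\ge0.$$

In words, the components of $z(\tau)$ inside and orthogonal to the moving subspace $e^{\tau A}V$ remain uncorrelated.

### A. Performance Analysis

**Theorem 1.** Let Assumption 2 hold, and let $\sigma>0$ be arbitrary.

(i) Suppose $(A,W)$ has no blind spot. Then, for all action sets satisfying Assumption 1 and every $\Lambda<\infty$,

$$\lim_{N\to\infty}\ \sup_{|\hat z_0|,\,\|P_0\|\le\Lambda}\frac{R_N}{N}=0.$$

If $A$ is Hurwitz, then also $\lim_{N\to\infty}\limsup_{n\to\infty}R_n/n=0$ for every prior.

(ii) Suppose $(V,\Sigma(0))$ is a blind spot. Let $\mathcal A_N=\mathbb S^{d-1}$, $\hat z_0\in V\setminus\{0\}$, and $P_0=\Sigma(0)$. Then $\liminf_N R_N/N>0$. If $A$ is Hurwitz, then also $\inf_N\liminf_nR_n/n>0$.

The proof uses three lemmas. Let $U_\gamma(P)$ be the spectral projector of $P$ onto the eigenvalues that are at least $\gamma$. If $Pv=\lambda v$ with $|v|=1$ and $\lambda\ge2\gamma$, then the identity $(\lambda I-P')v=(P-P')v$ gives $|(I-U_\gamma(P'))v|\le\|P-P'\|/\gamma$. Hence, for every vector $g$,

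$$|\langle v,g\rangle|\le|U_\gamma(P')g|+\|P-P'\|\,|g|/\gamma. \tag{5}$$

Lemma 1 bounds the sum of the squared gains. The next lemma shows that, in uncertain directions, KODE's gains have a bounded sum even without squaring.

**Lemma 2.** For each $\gamma\in(0,1)$, uniformly over bounded sets of priors,

$$\mathbb E\sum_{t<2N}|U_\gamma(P_t)g_t|\,\mathbf 1\{r_t\le1/\gamma\}\le C_\gamma.$$

*Proof.* Let $\chi$ equal $0$ on $[0,\gamma/2]$, equal $1$ on $[\gamma,\infty)$, and be linear in between. The map $P\mapsto\chi(P)$ is Lipschitz in the Frobenius norm. Put $c_t=\chi(P_t)G_t$ and $w_t=\chi(P_t)g_t$.

By Lemma 1(c), $|c_t-r_tw_t|\le C\varepsilon r_t$. Since $|\langle a_t,G_t\rangle|\le r_t|g_t|$, equation (3) and Lemma 1(a) give

$$\Big|c_{t+1}-r_tw_t-\frac{P_tw_t\,\omega_t}{\sqrt{S_t}}\Big|\le C_\gamma(\varepsilon+|g_t|^2)(1+r_t)(1+|\omega_t|).$$

If $w_t\ne0$, project onto $w_t/|w_t|$ to obtain

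$$\Big|r_tw_t+\frac{P_tw_t\,\omega_t}{\sqrt{S_t}}\Big|\ge|w_t|\,|r_t+\kappa_t\omega_t|,\qquad \kappa_t=\frac{w_t^\top P_tw_t}{|w_t|^2\sqrt{S_t}}\ge c\gamma.$$

For constants $r\ge0$ and $\kappa>0$, we have $\mathbb E|r+\kappa\omega|=r+2\,\mathbb E(\kappa\omega-r)_+$. The last term is bounded below by some $b_\gamma>0$ when $r\le1/\gamma$ and $\kappa\ge c\gamma$. Therefore

$$\mathbb E\big[|c_{t+1}|\mid\mathcal F_{t-1}\big]\ge|c_t|+b_\gamma|w_t|\mathbf 1\{r_t\le1/\gamma\}-C_\gamma(\varepsilon+|g_t|^2)(1+r_t).$$

Take expectations and sum over $t<2N$. By Lemma 1(a,b), both $\mathbb E|c_{2N}|$ and the summed error are bounded. Finally, $|w_t|\ge|U_\gamma(P_t)g_t|$. ∎

In (3), the dynamics push $G_t$ by approximately $\varepsilon\beta_t$ per round, where

$$\beta_t=\big(W+P_t(A+A^\top)\big)\hat z_t.$$

A push in an uncertain direction would be amplified beyond what Lemma 2 allows.

**Lemma 3.** Let $T$ be uniform on $\{0,\dots,N-1\}$ and independent of the process. Along any bounded sequence of priors, $G_T\to0$ and $P_T\beta_T\to0$ in probability.

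*Proof.* For fixed $j\ge0$, Lemma 1 gives $\mathbb E|g_{T+j}|^2\le C\varepsilon$, and therefore

$$\begin{gathered}
g_{T+j},\ G_{T+j},\ \hat z_{T+j}-\hat z_T=O_P(\sqrt\varepsilon),\\
P_{T+j}-P_T=O_P(\varepsilon),\qquad S_{T+j}=\sigma^2+o_P(1).
\end{gathered}\tag{6}$$

This proves the first claim.

Suppose the second claim fails. Recall that $\|P_T\|\le C$, that $|\beta_T|\le Cr_T$, and that $r_T$ is tight. Along a subsequence, we can then choose $\gamma\in(0,1)$ and a unit eigenvector $v$ of $P_T$, measurable in $(\hat z_T,P_T)$, with the following property. If $\lambda$ is its eigenvalue and $b=\langle v,\beta_T\rangle$, the event

$$D=\{\lambda\ge2\gamma,\ \ |b|\ge\gamma,\ \ 2\gamma\le r_T\le1/(2\gamma)\}$$

has probability at least $\gamma$. Define

$$x_j=N\langle v,G_{T+j}\rangle,\qquad y_j=N\,|U_\gamma(P_{T+j})g_{T+j}|\,\mathbf 1\{r_{T+j}\le1/\gamma\}.$$

By Lemma 2, $\mathbb Ey_j\le C_\gamma$ for all $j\le N$, with a constant independent of $j$. By (5), (6), and Lemma 1(c),

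$$|x_j|\le y_j/\gamma+o_P(1)\quad\text{on }D. \tag{7}$$

In particular, $x_j=O_P(1)$ on $D$. Because $\delta_N=o(\varepsilon)$, we also have on $D$

$$N\langle v,g_{T+j}\rangle=x_j/r_T+o_P(1),\qquad N\langle v,P_{T+j}g_{T+j}\rangle=\lambda x_j/r_T+o_P(1).$$

Take the inner product of (3) with $Nv$ and use (6). On $D$, this gives

$$x_{j+1}=(1+K\omega_{T+j})x_j+b+o_P(1),\qquad K=\frac{\lambda}{\sigma r_T}\in\Big[\frac{4\gamma^2}{\sigma},\frac C\gamma\Big].$$

Let $\tilde x_j$ solve this recursion without the $o_P(1)$ term, starting from $\tilde x_0=x_0$. For each fixed $L\ge2$, we have $\tilde x_L=x_L+o_P(1)$ on $D$.

Write $\mathbb E'$ for expectation given $(\hat z_T,P_T)$. Under this conditioning, the variables $\omega_{T+j}$ are independent standard normals. On $D$,

$$m:=\mathbb E'|1+K\omega_T|=1+2\,\mathbb E'(K\omega_T-1)_+\ge m_0>1,$$

where $m_0$ depends only on $\gamma$ and $\sigma$. For $i<L$, the variable $\tilde x_L$ is affine in $\omega_{T+i}$, with coefficient $K\tilde x_i\prod_{i<j<L}(1+K\omega_{T+j})$. The symmetry of $\omega_{T+i}$ thus yields

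$$\mathbb E'|\tilde x_L|\ge\sqrt{2/\pi}\;K\,m^{L-1-i}\,\mathbb E'|\tilde x_i|.$$

Now $|\tilde x_0|+\mathbb E'|\tilde x_1|\ge|x_0|+|x_0+b|\ge|b|$. Using $i=0$ or $i=1$, we obtain

$$\mathbb E'|\tilde x_L|\ge K|b|\,m^{L-2}/3\ge(\gamma^3/\sigma)\,m_0^{L-2}\quad\text{on }D.$$

By (7), there is a constant $C_0$ such that $D'=D\cap\{|x_0|\le C_0\}$ has probability at least $\gamma/2$ for large $N$. For fixed $L$, the variables $\tilde x_L\mathbf 1_{D'}$ have bounded second moments, so they are uniformly integrable. We may therefore take expectations in $|\tilde x_L|\le y_L/\gamma+o_P(1)$ to get

$$\frac{\gamma^4}{2\sigma}\,m_0^{L-2}\le\limsup_N\mathbb E\big[|\tilde x_L|\mathbf 1_{D'}\big]\le C_\gamma/\gamma.$$

This is false for large $L$. ∎

A function has an *approximate derivative* at $\tau$ if its difference quotients have a finite limit along a set of Lebesgue density one at $\tau$.

**Lemma 4.** Almost surely, for almost every $\tau\in(0,1)$, there is no $u$ with $Wu\ne0$ for which $\langle u,z(\cdot)\rangle$ has an approximate derivative at $\tau$.

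*Proof.* The path $z-W^{1/2}B$ is continuously differentiable, so it suffices to treat $\langle u,B\rangle$ for unit vectors $u$. For fixed $\tau$, let

$$m_h=\min_{|u|=1}\int_0^1\min\big\{1,\ h^{-1/2}|\langle u,B(\tau+hs)-B(\tau)\rangle|\big\}\,ds.$$

The law of $m_h$ does not depend on $h$. Also $m_h>0$ almost surely, because a Brownian path lies in no hyperplane. By Fatou's lemma, $\mathbb P(m_{1/j}\to0)\le\mathbb P(m_1\le x)$ for every $x>0$, so this probability is zero. An approximate derivative for any unit $u$ would force $m_{1/j}\to0$. Fubini's theorem completes the proof. ∎

*Proof of Theorem 1(i).* Suppose $R_N/N$ stays bounded away from zero along a subsequence, with bounded priors. We construct a blind spot, passing to further subsequences as needed.

*Step 1: Selecting a path.* We may assume that the priors converge. Realize all the systems with the same $B$ and the same standardized initial state. Their state paths then converge uniformly on $[0,1]$ to a solution $z$ of the same differential equation.

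Since $\bar P_N\le C$, Lemma 1(d) gives some $p>0$ with $\mathbb P(\bar P_N\ge p)\ge p$. Write $z_t-\hat z_t=P_t^{1/2}\zeta_t$ with $\mathbb E|\zeta_t|^2\le d$. By Lemmas 1 and 2, each of the countably many sequences

$$\max_{t\le N}r_t,\qquad \varepsilon\sum_{t<N}|\zeta_t|^2,\qquad\sum_{t<N}|U_{1/j}(P_t)g_t|\quad(j=2,3,\dots) \tag{8}$$

is tight in $N$. For the last family, apply Lemma 2 with $\gamma\le1/j$ so small that $\max_t r_t\le1/\gamma$ with high probability. By Lemma 3, we may also assume that almost surely

$$\varepsilon\sum_{t<N}\min\{1,|G_t|+|P_t\beta_t|\}\to0. \tag{9}$$

Choose a bound for each sequence in (8) so that, for every $N$, the probability of violating any of them is at most $p/2$. With probability at least $p/2$, all these bounds and the inequality $\bar P_N\ge p$ hold together for infinitely many $N$. Fix such an outcome for which (9) and Lemma 4 also hold, and keep only those $N$. Steps 2 to 5 are deterministic.

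*Step 2: The limiting covariance.* Set $P^N(\tau)=P_{\lfloor N\tau\rfloor}$ and $\hat z^N(\tau)=\hat z_{\lfloor N\tau\rfloor}$. Let the measures $\mu^N$ and $\nu_j^N$ place the masses $g_tg_t^\top/S_t$ and $|U_{1/j}(P_t)g_t|$, respectively, at $(t+1)\varepsilon$ for $t<N$.

These measures are bounded, and the functions $P^N$ have uniformly bounded variation. By Helly's theorem and (4), we may assume that $\mu^N\to\mu$ and $\nu_j^N\to\nu_j$ weakly, and that $P^N(\tau)\to P(\tau)\succeq0$ outside a countable set, where

$$P(\tau)=\lim_NP^N(0)+\int_0^\tau(AP+PA^\top+W)\,ds-\mu([0,\tau]).$$

Thus $\dot P=AP+PA^\top+W-M$ almost everywhere, where $M\succeq0$ is the Lebesgue derivative of $\mu$.

We claim that $PM=0$ almost everywhere. Fix a point $\tau\in(0,1)$ at which $P^N$ converges and at which $\mu$ and all the $\nu_j$ have finite derivatives. Let $v$ be a unit eigenvector of $P(\tau)$ with eigenvalue at least $2/j$, and let $I_h=[\tau-h,\tau+h]$. In this paragraph, $C$ may depend on $\tau$ and $j$ but not on $h$.

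For small $h$ and then large $N$, both $\operatorname{tr}\mu^N(I_h)$ and $\nu_j^N(I_h)$ are at most $Ch$. Every round with $(t+1)\varepsilon\in I_h$ therefore has $|g_t|\le C\sqrt h$ and $\|P_t-P(\tau)\|\le Ch$. By (5),

$$v^\top\mu^N(I_h)v\le C\sqrt h\;\nu_j^N(I_h)+Ch^2\operatorname{tr}\mu^N(I_h)\le Ch^{3/2}.$$

The same bound holds for $\mu$ on the interior of $I_h$. Dividing by $2h$ and letting $h\to0$ gives $v^\top M(\tau)v=0$. Since $M\succeq0$, the claim follows.

Let $\Pi=\Pi(P)$ be the orthogonal projector onto $\ker P$. The claim says that $M=\Pi M\Pi$. If $u\in\ker P(\tau)$, then $u^\top P(\cdot)u$ has a minimum at $\tau$. Hence $\Pi\dot P\Pi=0$ almost everywhere, which gives $M=\Pi W\Pi$. We conclude that

$$\dot P=F(P):=AP+PA^\top+W-\Pi W\Pi\quad\text{a.e.} \tag{10}$$

Since $\lambda_{\min}(P_t)\le|g_t|$, Lemma 1(a) shows that $P$ is singular almost everywhere. Also $\int_0^1\operatorname{tr}P\ge p$. So there is $\ell\in\{1,\dots,d-1\}$ for which the set $J=\{\tau:\operatorname{rank}P(\tau)=\ell\}$ has positive measure.

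*Step 3: A constraint on the state.* The matrices $\Pi(P^N)^{1/2}$, with $\Pi=\Pi(P(\tau))$, are bounded and tend to zero almost everywhere. By (8) and the Cauchy–Schwarz inequality, $\Pi(z-\hat z^N)\to0$ in $L^1$. By (8) and (9), $P\hat z^N\to0$ in measure, and hence $(I-\Pi)\hat z^N=P^\dagger P\hat z^N\to0$ in measure. So $\hat z^N\to\Pi z$ in measure. Using (9) again gives

$$H(P(\tau))\,z(\tau)=0\quad\text{a.e.},\qquad H(P):=P\big(W+P(A+A^\top)\big)\Pi. \tag{11}$$

*Step 4: Removing the state from the constraint.* Let $\mathcal M$ be the manifold of positive semidefinite matrices of rank $\ell$. Extend $\Pi$ to a neighborhood of $\mathcal M$ as the spectral projector onto the $d-\ell$ smallest eigenvalues. Then $\Pi$, $F$, and $H$ are real analytic there.

For an analytic matrix function $\Phi$ on this neighborhood, let $\mathcal L\Phi$ be its derivative along $F$. By (10), $\Phi(P(\cdot))$ has derivative $(\mathcal L\Phi)(P(\tau))$ at almost every $\tau\in J$. Evaluating this derivative at density points shows that

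$$\Phi(P)=0\text{ a.e. on }J\quad\Longrightarrow\quad(\mathcal L\Phi)(P)=0\text{ a.e. on }J. \tag{12}$$

Let $\mathcal I$ be the class of analytic $\Phi$ with $\Phi(P)z=0$ almost everywhere on $J$, and take $\Phi\in\mathcal I$. For almost all $\tau,s\in J$,

$$\Phi(P(\tau))\big(z(s)-z(\tau)\big)=-\big(\Phi(P(s))-\Phi(P(\tau))\big)z(s).$$

For almost every $\tau\in J$, the function $s\mapsto\Phi(P(\tau))z(s)$ therefore has approximate derivative $-(\mathcal L\Phi)(P(\tau))z(\tau)$ at $\tau$. Lemma 4 forces $\Phi(P(\tau))W^{1/2}=0$. The same function then has ordinary derivative $\Phi(P(\tau))Az(\tau)$. Comparing the two derivatives, we find

$$\Phi\in\mathcal I\quad\Longrightarrow\quad\Phi(P)W^{1/2}=0\text{ a.e. on }J\ \text{ and }\ \mathcal L\Phi+\Phi A\in\mathcal I.$$

We claim that $\Phi(P)A^jW^{1/2}=0$ almost everywhere on $J$, for all $j\ge0$ and all $\Phi\in\mathcal I$. The case $j=0$ was just shown. Given case $j$, apply it to $\mathcal L\Phi+\Phi A$, and apply (12) to $\Phi A^jW^{1/2}$. Subtracting the results gives case $j+1$.

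By Assumption 2, every $\Phi\in\mathcal I$ thus has $\Phi(P)=0$ almost everywhere on $J$. By (11), this applies to $H$. By (12), there is a point $P_*\in\mathcal M$ with $(\mathcal L^jH)(P_*)=0$ for every $j\ge0$.

*Step 5: Constructing the blind spot.* The tangent space of $\mathcal M$ at $P$ consists of the symmetric $Y$ with $\Pi Y\Pi=0$, so $F$ is tangent to $\mathcal M$. The local solution of $\dot{\tilde P}=F(\tilde P)$ with $\tilde P(0)=P_*$ therefore stays in $\mathcal M$. It is analytic, and all derivatives of $H(\tilde P(\tau))$ vanish at zero. Hence $H(\tilde P)\equiv0$.

Write $\tilde\Pi=\Pi(\tilde P)$ and $Y=\tilde P(A+A^\top)+W-\tilde\Pi W\tilde\Pi$. Then $Y\tilde\Pi=\tilde P^\dagger H(\tilde P)=0$, so $Y=Y\tilde P^\dagger\tilde P$. For $u(\tau)=e^{\tau A}u_0$, it follows that

$$\frac d{d\tau}(\tilde Pu)=A\tilde Pu+Yu=(A+Y\tilde P^\dagger)\tilde Pu.$$

Let $V=\ker P_*$. Uniqueness for this linear equation, together with equality of dimensions, gives $\ker\tilde P(\tau)=e^{\tau A}V$. With $\Sigma(0)=P_*$, the matrix

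$$\Sigma(\tau)-\tilde P(\tau)=\int_0^\tau e^{(\tau-s)A}\,\tilde\Pi(s)W\tilde\Pi(s)\,e^{(\tau-s)A^\top}ds$$

has range in $e^{\tau A}V$. Hence $V$ is invariant under $e^{-\tau A}\Sigma(\tau)e^{\tau A}$ for small $\tau\ge0$, and by analyticity for all $\tau\ge0$. This is a blind spot, which is a contradiction.

*Step 6: The steady state.* If $A$ is Hurwitz, then $\|P_t\|$ and $\mathbb Er_t^2$ are bounded uniformly in $t$ and $N$. So is the conditional regret of each round. Divide the rounds into blocks of length $N$, and treat the posterior at the start of a block as its prior. For large $\Lambda$, the average regret in every block is at most $o(1)+C/\Lambda^2$, by the first assertion and Markov's inequality. Let $N\to\infty$ and then $\Lambda\to\infty$. ∎

*Proof of Theorem 1(ii).* Put $V_t=\Gamma^tV$ and $D_t=\Sigma(t\varepsilon)-P_t$. We show by induction that, almost surely, $\hat z_t\in V_t\setminus\{0\}$ and $D_t$ has range in $V_t$.

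If this holds at $t$, then $a_t\in V_t$ and $g_t=\Sigma(t\varepsilon)a_t-D_ta_t\in V_t$. Thus $\hat z_{t+1}\in V_{t+1}$, and $D_{t+1}=\Gamma(D_t+g_tg_t^\top/S_t)\Gamma^\top$ has range in $V_{t+1}$. At most one value of $\omega_t$ makes $\hat z_{t+1}=0$.

The regret in round $t$ is therefore at least $\mathbb E[|z_t|-|\operatorname{proj}_{V_t}z_t|]$. This is a continuous function of $\tau=t\varepsilon$ that does not otherwise depend on $N$. It is positive for $\tau>0$, because controllability gives $\Sigma(\tau)\succ0$. If $A$ is Hurwitz, then $z(\tau)$ converges in law to a nondegenerate Gaussian. Compactness of the set of subspaces then keeps the function bounded away from zero as $\tau\to\infty$. ∎

In case (ii), the implicit exploration term is exactly zero for every action orthogonal to $V_{t+1}$. Theorem 1 is thus a converse to [1, Theorem 4]: if the system admits no such exact cancellation, implicit exploration suffices.

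### B. The Speed of Implicit Exploration

Explicit exploration easily achieves a polynomial rate. In each block of $N^{3/5}$ rounds, one can sample each coordinate $N^{2/5}$ times and then exploit the sample means, for regret $O(N^{4/5})$. KODE cannot match any such rate.

**Theorem 2.** Let $\mathcal A_N=\mathbb S^{d-1}$. For every $(A,W,\sigma)$ there are $c_0,c>0$ with the following property. For $\theta\in(0,1/2]$, let $q=c_0/\sqrt{\log(1/\theta)}$, $\hat z_0=e_1$, and $P_0=qe_2e_2^\top$. Then

$$R_N\ge c\,q^3N^{1-\theta}\qquad\text{for all }N.$$

Taking $\theta=1/\log N$ for $N\ge8$, the worst-case regret over $|\hat z_0|,\|P_0\|\le1$ is at least $c'N/(\log\log N)^{3/2}$ for some $c'>0$.

*Proof.* Let $\alpha=1-\theta$ and $T=\lfloor\kappa q^2N^\alpha\rfloor$. The constants $\kappa$ and $c_0$ will be small, and the constants $c,C$ used before the last display do not depend on them or on $\theta$.

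For $t\le T$, we have $P_t^+\preceq P_t\preceq\Sigma(t\varepsilon)=P_0+O(\kappa q^2)$. Both $P_t$ and $P_t^+$ thus have largest eigenvalue at most $2q$ and second eigenvalue at most $q/4$. Let $(\lambda_t,v_t)$ and $(\lambda_t^+,v_t^+)$ be their top eigenpairs, and put $y_t=|\langle v_t,\hat z_t\rangle|$. Call round $t$ *good* if

$$\lambda_t\ge q/2,\qquad 1/2\le r_t\le2,\qquad y_t\le1/4.$$

*One good round.* Since $P_t^+\succeq(\sigma^2/S_t)P_t$, we have $\lambda_t^+\ge q/3$, so both top eigenvalues are simple. If $P_t\succ0$, the function $s\mapsto\lambda_{\min}(P_t^{-1}+sa_ta_t^\top)$ is concave. Its values at $s=0$ and $s=\sigma^{-2}$ are $1/\lambda_t$ and $1/\lambda_t^+$, and its derivatives there are $\langle v_t,a_t\rangle^2$ and $\langle v_t^+,a_t\rangle^2$. Consequently,

$$|\langle v_t^+,\hat z_t\rangle|\le y_t,\qquad\lambda_t-\lambda_t^+\le Cq^2y_t^2.$$

These inequalities extend to singular $P_t$ by continuity. Since $g_t=(S_t/\sigma^2)P_t^+a_t$,

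$$\langle v_t^+,\hat z_t^+\rangle=(1+K_t\omega_t)\langle v_t^+,\hat z_t\rangle,\qquad K_t=\frac{\lambda_t^+\sqrt{S_t}}{\sigma^2r_t}\in[cq,Cq].$$

The prediction step changes the covariance by $O(\varepsilon)$. The spectral gap of $P_t^+$ is at least $q/12$, so the top eigenvector changes by $O(\varepsilon/q)$, up to sign. If $r_{t+1}\le2$, it follows that

$$y_{t+1}\le|1+K_t\omega_t|\,y_t+C_1\varepsilon/q,\qquad\lambda_{t+1}\ge\lambda_t-C_1q^2y_t^2-C_1\varepsilon. \tag{13}$$

*A comparison process.* Set $K_t=q$ in rounds that are not good. Define $M_t=|1+K_t\omega_t|^\alpha$ and

$$Y_0=0,\qquad Y_{t+1}=M_tY_t+(C_1\varepsilon/q)^\alpha.$$

For all real $x$,

$$|1+x|^\alpha\le1+\alpha x-\tfrac12\alpha\theta x^2\mathbf 1\{x<0\}+3x^2\mathbf 1\{x<-1\}.$$

For small $c_0$ and $0<K\le Cq$, we have $\mathbb E[\omega^2\mathbf 1\{\omega>1/K\}]\le Ce^{-1/(4K^2)}\le\theta/24$. Hence $\mathbb E[M_t\mid\mathcal F_{t-1}]\le1$. Considering $\omega_t\in[-2,-1]$ also gives $\mathbb E[(1-M_t)_+^2\mid\mathcal F_{t-1}]\ge cq^2$.

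For $M,Y,h\ge0$, the function $\psi(Y)=1-e^{-Y}$ satisfies

$$\psi(MY+h)\le\psi(Y)+e^{-Y}(M-1)Y-\tfrac12e^{-Y}Y^2(1-M)_+^2+h.$$

Let $T'$ be the first time that $Y_t>1/4$, capped at $T$. Summing conditional expectations gives

$$\mathbb E\psi(Y_{T'})+cq^2\,\mathbb E\sum_{t<T'}Y_t^2\le T(C_1\varepsilon/q)^\alpha\le C\kappa q.$$

So, with probability at least $1-C\kappa$, we have $\max_{t\le T}Y_t\le1/4$ and $C_1q^2\sum_{t<T}Y_t^2\le q/4$.

The martingale $\Gamma^{-t}\hat z_t$ has total variance $O(q)$ up to time $T$. By Doob's inequality, $r_t\in[1/2,2]$ for all $t\le T$ with probability at least $1-Cq$.

On the intersection of these events, induction with (13) shows that $y_t\le Y_t^{1/\alpha}\le Y_t$ and $\lambda_t\ge3q/4-C_1T\varepsilon\ge q/2$. For small $\kappa$ and $c_0$, all rounds $0,\dots,T$ are therefore good with probability at least $1/2$.

*Regret.* In a good round, $|\langle v_t,a_t\rangle|\le1/2$. The component $z_t^\perp$ of $z_t$ orthogonal to $a_t$ thus has conditional variance at least $3q/8$ in some direction. Also $|z_t|-\langle a_t,z_t\rangle\ge|z_t^\perp|^2/(2|z_t|)$. By the Cauchy–Schwarz inequality, the conditional regret of the round is at least $cq$. Hence

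$$R_N\ge cq(T+1)/2\ge(c\kappa/2)\,q^3N^{1-\theta}.\qquad∎$$

### C. An Algebraic Test for Blind Spots

The next theorem replaces the observability test by a test on commutators.

**Theorem 3.** Suppose the eigenvalues of $A$ satisfy $\alpha_i+\alpha_j+\alpha_l\ne\alpha_m$ for all indices, with repetitions allowed. Let $Z$ solve $AZ+ZA^\top+W=0$, and define

$$Z_0=Z,\qquad Z_{j+1}=Z_jA-AZ_j.$$

If $Z_0,\dots,Z_{d^2-1}$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$, then $(A,W)$ has no blind spot. If $A$ is Hurwitz, the converse also holds. Moreover, Lebesgue-almost every pair $(A,W)$ with $W\succ0$ has no blind spot.

*Proof.* Taking $l=m$ shows that $\alpha_i+\alpha_j\ne0$, so $Z$ exists, is unique, and is symmetric. We have

$$e^{-\tau A}\Sigma(\tau)e^{\tau A}=e^{-\tau A}Ze^{\tau A}+(\Sigma(0)-Z)e^{\tau A^\top}e^{\tau A}. \tag{14}$$

The two terms on the right are exponential polynomials, with exponents of the form $\alpha_m-\alpha_l$ and $\alpha_i+\alpha_j$, respectively. These sets of exponents are disjoint. If $V$ is invariant under the sum for all $\tau\ge0$, it is therefore invariant under each term. The derivatives of the first term at zero are the matrices $Z_j$, which proves the first claim.

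Conversely, a common invariant subspace of $Z_0,\dots,Z_{d^2-1}$ is invariant under every $Z_j$, by the Cayley–Hamilton theorem. If $A$ is Hurwitz, then $Z\succeq0$, and the choice $\Sigma(0)=Z$ in (14) gives a blind spot.

For almost every pair $(A,Z)$ with $Z$ symmetric, the eigenvalue condition holds, $Z$ has distinct eigenvalues $\zeta_i$, and $A$ has no zero entry in an orthonormal eigenbasis of $Z$. In that basis, every invariant subspace of $Z$ is a coordinate subspace. The off-diagonal entries of $Z_1$ are $(\zeta_i-\zeta_j)A_{ij}\ne0$, so no nontrivial coordinate subspace is invariant under $Z_1$. For each such $A$, the map $Z\mapsto W$ is a linear bijection. Fubini's theorem gives the last claim. ∎

### D. Systems That Are Not Slowly Varying

We now let $\Gamma$ and $Q$ in (1) be arbitrary. The following bound holds even for systems that have blind spots, are unstable, or are undetectable from every action.

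**Theorem 4.** Let the action set be $\mathbb S^{d-1}$, let $\Gamma$ be invertible, and let $Q\succeq0$. Write $\varrho_t=\mathbb E[|z_t|-\langle a_t,z_t\rangle\mid\mathcal F_{t-1}]$. For Lebesgue-almost every prior with $P_0\succ0$, almost surely,

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\log(1+\varrho_t/\sigma)\le C,$$

where $C$ depends only on $d$, $\|\Gamma\|$, $\|\Gamma^{-1}\|$, and $\|Q\|/\sigma^2$. In particular, the long-run fraction of rounds with $\varrho_t>x\sigma$ is at most $C/\log(1+x)$.

*Proof.* Rescale so that $\sigma=1$. For fixed $\omega\ne0$, one round acts on pairs $(\hat z,P)$ with $\hat z\ne0$ and $P\succ0$ as a composition of three maps.

1. The map $P\mapsto P^+=(P^{-1}+aa^\top)^{-1}$, with $\hat z$ fixed, is injective. Its Jacobian is $(\det P^+/\det P)^{d+1}=S^{-(d+1)}$.

2. The map $\hat z\mapsto\hat z^+=\hat z+\omega P^+a/\sqrt{1-a^\top P^+a}$, with $P^+$ fixed, has derivative $I+\omega\sqrt S\,P(I-aa^\top)/r$. Its Jacobian is $\prod_j|1+\omega\sqrt S\,k_j|$, where $k_j\ge0$ are the eigenvalues of $(I-aa^\top)P(I-aa^\top)/r$.

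3. The prediction step is affine and injective, with Jacobian $|\det\Gamma|^{d+2}$.

Almost every point has at most $2d$ preimages under the second map. To see this, write $\hat z^+=\omega\sqrt S\,(sI+P^+)a$ with $s=r/(\omega\sqrt S)$. If $\hat z^+$ is orthogonal to no eigenvector of $P^+$, then $sI+P^+$ is invertible, $\hat z=s(sI+P^+)^{-1}\hat z^+$, and

$$(\hat z^+)^\top(I-P^+)(sI+P^+)^{-2}\hat z^+=\omega^2.$$

This equation has at most $2d$ roots $s$.

Let $J_n$ be the Jacobian of $n$ rounds, with the innovations fixed. For almost every sequence of innovations, the maps are smooth and nonsingular almost everywhere. For every prior, $|\hat z_n|+\|P_n\|\le e^{Cn}$ eventually, almost surely. The area formula gives

$$\mathbb E\int J_n\,\mathbf 1\{|\hat z_n|+\|P_n\|\le e^{Cn}\}\,d\hat z_0\,dP_0\le(2d)^ne^{C'n}.$$

By the Borel–Cantelli lemma, $\limsup_n n^{-1}\log J_n\le C$ almost surely, for almost every prior.

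Next, $\det(I+P^+)/\det(I+P)=(1+a^\top P(I+P)^{-1}a)/S\le2/S$, and $I+P_{t+1}\preceq C\,\Gamma(I+P_t^+)\Gamma^\top$. Telescoping $\log\det(I+P_t)$ gives $\limsup_n n^{-1}\sum_{t<n}\log S_t\le C$.

For $K\ge0$, the variable $(1+K\omega)/(1+K)$ has density at most one on $[-1/4,1/4]$, and its absolute value is at most $1+|\omega|$. The logarithm of its absolute value thus has a second moment bounded uniformly in $K$. The martingale strong law and the formula for $J_n$ now give

$$\limsup_n\frac1n\sum_{t<n}\sum_j\log(1+k_{t,j})\le C.$$

Finally, $\sqrt{(r+u)^2+w^2}\le r+|u|+w^2/(2r)$ implies $\varrho_t\le\sqrt{S_t}+\frac12\sum_jk_{t,j}$. Combining this with the bounds on $S_t$ and $k_{t,j}$ proves the theorem. ∎

## IV. Examples

**Observability is not sufficient.** Let $A=\begin{pmatrix}-1&-1\\1&-1\end{pmatrix}$ and $W=2I$. The matrix $\Gamma$ is a scaled rotation by the angle $1/N$, so $(\Gamma,a^\top)$ is observable for every action $a$. However, $\Sigma(0)=I$ gives $\Sigma\equiv I$, so every line is a blind spot. On the sphere, KODE has linear regret from this prior covariance and any nonzero prior mean.

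**Observability is not necessary.** Let

$$A=-\operatorname{diag}(1,1,2),\qquad W=\begin{pmatrix}8&2&0\\2&8&3\\0&3&16\end{pmatrix},\qquad Z=\begin{pmatrix}4&1&0\\1&4&1\\0&1&4\end{pmatrix}.$$

The matrix $\Gamma$ has a two-dimensional eigenspace, so no action is observable. The eigenvalue condition of Theorem 3 holds, with $Z_1=e_3e_2^\top-e_2e_3^\top$ and $Z_2=e_3e_2^\top+e_2e_3^\top$. The algebra generated by $I$, $Z_1$, and $Z_2$ contains every $e_ie_i^\top$, so a common invariant subspace is a coordinate subspace. No nontrivial coordinate subspace is invariant under $Z$. KODE therefore has sublinear regret from every prior.

**Scalar dynamics are exceptional.** If $A$ is a multiple of the identity, as in the temporal model of [15], then $\Sigma(0)=W$ and any eigenline of $W$ form a blind spot. For $W\succ0$, Theorem 3 shows that an arbitrarily small perturbation of $(A,W)$ removes all blind spots.

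**Many actions are needed.** Let $W\succ0$, and fix a finite set of unit actions, independent of $N$, that contains two nonparallel actions $a$ and $a'$. Start from $\hat z_0=a$ and $P_0=0$. By Doob's inequality, there is $\tau_0\in(0,1)$ such that, with probability at least $1/2$, the prediction stays near $a$ and KODE plays only $a$ until round $\tau_0N$.

As long as only $a$ has been played, the posterior variance of $\langle a'-a,z(\tau)\rangle$ is at least its conditional variance given the entire path of $\langle a,z\rangle$ on $[0,1]$. That variance is continuous in $\tau$. It is positive for $\tau>0$, because by Girsanov's theorem the law of $z$ is equivalent to that of $a+W^{1/2}B$. Each round with $t/N\in[\tau_0/2,\tau_0]$ thus contributes constant regret, so $R_N=\Omega(N)$ even without a blind spot.

## V. Conclusion

For a rapidly sampled LGDS with spherical actions, KODE approaches the oracle from every prior exactly when the system has no blind spot. The positive result extends to sufficiently fine finite action sets. It holds for almost every system and at every level of measurement noise, and it is not determined by the observability of the actions. The price of not exploring appears in the rate, since worst-case regret remains within iterated-logarithmic factors of linear.

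Two questions remain open. The proof of Theorem 1 uses compactness and gives no upper rate to compare with Theorem 2. Also, Theorem 1(ii) uses priors aligned with a blind spot, and we have not determined which blind spots cause linear regret from typical priors.
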